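# Explore, Escape, and Probe: a short proof of near-optimal safety-constrained reinforcement learning in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns without resets must respect its safety constraint while it is still gathering data. Bossens and Bishop state that a near-optimal policy for a constrained Markov decision process (CMDP) can be learned in polynomial time while the expected future constraint-cost stays within budget. This paper gives a short, self-contained proof of their theorem. Stopping exploration at a geometrically distributed time reduces the safety analysis to a single one-step inequality. The learner solves no constrained problem until its last step, which is one linear program. The safety guarantee holds at all times simultaneously. We make explicit one condition that the original leaves out, on how often safe return may fail, and show by a two-state example that it cannot simply be dropped.

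## 1 Introduction

A reinforcement learning (RL) agent deployed in the physical world pays for its mistakes during training as well as afterwards. CMDPs (Altman, 1999) express this through a budget on the expected discounted constraint-cost. When the agent has a single lifetime, it must explore within that budget, return from regions it does not understand, and remain safe from every point of its history.

Exploration within a budget has mostly been studied in episodic problems with a given safe baseline (Liu et al., 2021; Huang et al., 2023). One technique is to randomise between the baseline and an exploratory policy (Li et al., 2023).

Return is usually provided by a backup policy (Moldovan and Abbeel, 2012; Wagener et al., 2021), whose cost can be evaluated pessimistically (Wendl et al., 2026). Prajapat et al. (2025) treat control without resets.

Safety from every point of the history is stronger than the usual CMDP constraint, since a policy that is feasible at the start can have an infeasible continuation. Gan and Mandal (2026) study this requirement as a planning problem.

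The $E^4$ algorithm of Bossens and Bishop (2022) addresses the three requirements together by extending $E^3$ (Kearns and Singh, 2002). Its analysis takes eleven lemmas and three appendices, and calls robust constrained solvers as subroutines. We know of no other proof of its main theorem. That theorem is an existence statement, and this paper proves it with a simpler algorithm built on three changes.

- The agent learns every state before it considers rewards. This removes the explore-or-exploit dichotomy and the induced CMDPs.
- One unconstrained pessimistic value function provides both escape and safe return. This removes robust constrained optimisation.
- Exploration stops with a fixed probability at each step, chosen so that the expected saving from stopping pays for one more step. This removes all tracking of budgets along paths.

Several ingredients are borrowed. Known states, planning to leave them, balanced wandering and the simulation lemma come from Kearns and Singh. The escape and safe return assumptions come from Bossens and Bishop. Robust value iteration is due to Iyengar (2005) and Nilim and El Ghaoui (2005), and Chow et al. (2018) certify CMDP constraints with Lyapunov functions. Tarbouriech et al. (2021) and Huang et al. (2023) separate sample collection from planning. Our rare probing actions are a form of the baseline randomisation mentioned above. The contribution here is the stopping rule and the potential function that goes with it.

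## 2 Preliminaries and definitions

The CMDP has a state space $\mathcal S$ of size $S$, an action space of size $A$, a discount factor $\gamma\in[0,1)$ and a budget $d$. Playing $a$ in $s$ produces an *outcome* whose law depends only on $(s,a)$. The outcome consists of a next state drawn from $P_{s,a}$, a reward with mean $r(s,a)\in[0,r_{\max}]$, and a cost with mean $c(s,a)\in[0,c_{\max}]$. Rewards and costs have variance at most $\sigma^2$. Policies may randomise, as do those returned by the solvers of $E^4$. Write

$$V_\pi(s)=\mathbb E_{\pi,s}\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad C_\pi(s)=\mathbb E_{\pi,s}\sum_{t\ge0}\gamma^t c(s_t,a_t).$$

A policy is requested for a state $\bar s$, and $\pi^*$ maximises $V_\pi(\bar s)$ subject to $C_\pi(\bar s)\le d$. The diameter $D$ is the least number such that any state can be reached from any other, by some stationary policy, in expected time at most $D$. For $\mathcal K\subseteq\mathcal S$, let $\tau_{\mathcal K}=\inf\{t\ge0:s_t\notin\mathcal K\}$. Put

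$$H=\frac1{1-\gamma},\qquad G=H\max(r_{\max},c_{\max}).$$

Fix $0<\epsilon<G$ and $0<\delta<1$. Let $\alpha=\epsilon/(20H)$, and let $T$ be an integer with $\gamma^TG\le\epsilon$.

The learner follows one infinite trajectory. Let $\mathcal F_t$ contain its prior information and its history up to arrival in $s_t$, including earlier coin tosses. The expected asymptotic constraint-cost of its non-stationary policy at time $t$ is

$$C_t=\mathbb E\Big[\sum_{k\ge0}\gamma^k c(s_{t+k},a_{t+k})\,\Big|\,\mathcal F_t\Big].$$

**Definition 1.** Estimates $\hat r\in[0,r_{\max}]$, $\hat c\in[0,c_{\max}]$ and $\hat P$ are **accurate** at $s$ if, for every $a$,

$$|\hat r(s,a)-r(s,a)|\le\alpha,\qquad|\hat c(s,a)-c(s,a)|\le\alpha,\qquad\|\hat P_{s,a}-P_{s,a}\|_1\le\alpha/G.$$

Bossens and Bishop introduce their hypotheses in the course of their proof. We collect them here, with escape budget $d'$ and safe return budget $d_s$. Section 4.2 traces each to its source and discusses the condition on $\beta$.

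**A1 (Initial known states).** The agent is given a non-empty set $\mathcal K_0$ and estimates that are accurate on it with probability at least $1-\delta/4$. Let $U=S-|\mathcal K_0|$.

**A2 (Robust escape).** For each $s\notin\mathcal K_0$ and each $a$, the agent is given a non-empty compact set $\mathcal P_{s,a}$ of distributions, over which linear functions can be maximised in polynomial time. It contains $P_{s,a}$ with probability at least $1-\delta_\psi$. Whichever transition rows are picked from these sets, each $s\notin\mathcal K_0$ has a policy with $\mathbb E\sum_{t<\tau}\gamma^tc_{\max}\le d'$, where $\tau$ is the time of first entry into $\mathcal K_0$.

**A3 (Safe return).** For each set $\mathcal K$ of known states that can arise during learning, each $s\in\mathcal K$ has a policy with $\mathbb P(\tau_{\mathcal K}<T)\le\beta$ and $\mathbb E\sum_{t<T}c(s_t,a_t)\le d_s-\epsilon$. The agent is not given these policies.

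**A4 (Budgets).** $(D+1)c_{\max}\le d'\le Hc_{\max}$ and $d'+d_s+\epsilon\le(1-\beta)d$.

**A5 (Margin).** Some policy $\pi^\circ$ has $C_{\pi^\circ}(\bar s)\le d-2\epsilon$ and $V_{\pi^\circ}(\bar s)\ge V_{\pi^*}(\bar s)-2\epsilon$.

Besides elementary probability and the polynomial-time solvability of linear programs and discounted MDPs, we use two textbook facts.

*Doob's inequality.* A non-negative martingale $(Y_t)$ satisfies $\mathbb P(\sup_tY_t>y)\le\mathbb E Y_0/y$ for $y>0$.

*Occupation measures* (Altman, 1999, Chapter 3). The vectors $x(s,a)=\sum_t\gamma^t\,\mathbb P(s_t=s,a_t=a)$ of all policies started at $\bar s$ form the polytope

$$x\ge0,\qquad\sum_a x(s,a)=\mathbf 1\{s=\bar s\}+\gamma\sum_{u,a}x(u,a)P_{u,a}(s)\quad\text{for all }s.\tag{1}$$

Each point $x$ is attained by a stationary policy with $\pi(a\mid s)\propto x(s,a)$. Its value is $x\cdot r$ and its cost is $x\cdot c$.

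## 3 Main theorem

**Theorem 1.** *Under A1–A5 there is an algorithm with the following properties.*

**(a)** *With probability at least $1-\delta$, it outputs a stationary policy $\pi$ with $V_\pi(\bar s)\ge V_{\pi^*}(\bar s)-\epsilon$ and $C_\pi(\bar s)\le d$, using a number of actions and a computation time polynomial in $1/\epsilon$, $1/\delta$, $S$, $H$, $r_{\max}$, $c_{\max}$, $A$ and $\sigma^2$.*

**(b)** *With probability at least $1-(UA\delta_\psi+\delta)$, it satisfies $C_t\le d$ for all $t\ge0$ simultaneously.*

The last two parameters in (a) are absent from the original statement, which treats $A$ as a constant and bounds $\sigma^2$ by $\max(r_{\max},c_{\max})^2/4$.

The algorithm uses the constants

$$\rho=\frac{c_{\max}}{d'},\qquad p=\frac\alpha G,\qquad m=\left\lceil\frac{2SA(2\sigma^2+SG^2)}{\delta p\alpha^2}\right\rceil.$$

By A4, $p\le1/H\le\rho\le1/(D+1)$. The known set $\mathcal K$ starts as $\mathcal K_0$. A state joins it once $m$ outcomes have been recorded for each action. Its estimates are then fixed at the sample means, clipped to the permitted ranges. Two policies are computed at the start and whenever $\mathcal K$ grows.

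The **exploration policy** $\nu$ is a stationary policy that maximises $\mathbb E_s(1-\rho)^{\tau_{\mathcal K}}$ under $\hat P$ for all $s$. This is an ordinary MDP with discount factor $1-\rho$.

The **escape policy** $\mu$ minimises a pessimistic cost. For $J\in\mathbb R^{\mathcal S}$, let

$$Q_J(s,a)=\begin{cases}\hat c(s,a)+\gamma\hat P_{s,a}J,&s\in\mathcal K,\\[2pt] c_{\max}+\gamma\max_{q\in\mathcal P_{s,a}}qJ,&s\notin\mathcal K.\end{cases}$$

Iterate $J\leftarrow\min_aQ_J(\cdot,a)$ from $J=0$. This map is a monotone $\gamma$-contraction that preserves $[0,G]^{\mathcal S}$. The iterates therefore increase, and after $\lceil H\ln(G/\alpha)\rceil$ steps they satisfy

$$0\le J\le G,\qquad J(s)\le\min_aQ_J(s,a)\le J(s)+\alpha.\tag{2}$$

Let $\mu(s)$ be a minimising action.

> **Algorithm 1.** Repeat the following round forever, where $s$ is the current state.
>
> 1. **Explore.** While $s\in\mathcal K$: with probability $\rho$ end this phase, and otherwise play $\nu(s)$.
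> 2. **Escape.** Repeatedly: with probability $p$ end this phase, and otherwise play $\mu(s)$.
> 3. **Probe.** Play once an action with the fewest records at $s$. Record its outcome if it was played outside $\mathcal K$.
>
> As soon as $\mathcal K=\mathcal S$, maximise $x\cdot\hat r$ subject to $x\cdot\hat c\le d-\epsilon/4$ over the polytope (1) for $\hat P$, and output the corresponding policy.

Section 3.1 controls estimation errors, and Section 3.2 shows that rounds make progress. Section 3.3 shows that the bound on $J$ is lower by $d'$ inside $\mathcal K$. Section 3.4 uses that gap to pay for exploration, and Section 3.5 concludes.

### 3.1 Known State and Simulation Lemmas

Let $\mathcal B$ be the event that some state outside $\mathcal K_0$ ever receives inaccurate estimates.

**Lemma 1 (Known State Lemma).** $\mathbb P(\mathcal B)\le\delta p/2$.

**Proof:** The decision to record an outcome is made before it is seen. We may therefore draw $m$ independent outcomes for each pair in advance and reveal them as they are recorded. Their sample means have mean squared error at most $\sigma^2/m$ for both reward and cost, and clipping cannot increase it. By Cauchy–Schwarz, $\mathbb E\|\hat P_{s,a}-P_{s,a}\|_1^2\le S/m$. Markov's inequality and a union bound give $\mathbb P(\mathcal B)\le SA(2\sigma^2+SG^2)/(m\alpha^2)\le\delta p/2$. ∎

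**Lemma 2 (Simulation Lemma).** *Let $0\le\lambda<1$, and let $W,\hat W$ be substochastic matrices whose corresponding rows differ by at most $\alpha/G$ in $\ell_1$. If $v=f+\lambda Wv$ and $\hat v=\hat f+\lambda\hat W\hat v$, then*

$$\|v-\hat v\|_\infty\le\frac{\|f-\hat f\|_\infty+(\alpha/G)\|v\|_\infty}{1-\lambda}.$$

**Proof:** Take norms in $v-\hat v=f-\hat f+\lambda(W-\hat W)v+\lambda\hat W(v-\hat v)$. ∎

### 3.2 Progress Lemma

**Lemma 3 (Progress Lemma).** *If a round starts with $\mathcal K\ne\mathcal S$ and accurate estimates on $\mathcal K$, it records an outcome with conditional probability at least $p/4$.*

**Proof:** If the first phase followed a stationary policy $\pi$ from $s$, it would end outside $\mathcal K$ with probability $v_\pi(s)=\mathbb E_{\pi,s}(1-\rho)^{\tau_{\mathcal K}}$. This vector solves $v=\mathbf 1_{\mathcal S\setminus\mathcal K}+(1-\rho)Wv$, where $W$ has the transition rows of $\pi$ on $\mathcal K$ and zero rows elsewhere. By Lemma 2, replacing $P$ with $\hat P$ changes $v_\pi$ by at most $\alpha/(G\rho)\le1/20$.

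Some stationary $\pi$ has $\mathbb E_{\pi,s}\tau_{\mathcal K}\le D$. By Jensen's inequality,

$$v_\pi(s)\ge(1-\rho)^D\ge(1+1/D)^{-D}\ge1/e.$$

Since $\nu$ is optimal under $\hat P$, we have $v_\nu(s)\ge1/e-2/20>1/4$. With probability $p$ the second phase then ends at once, so that the probe is made outside $\mathcal K$. ∎

### 3.3 Pessimistic Value Lemma

Put

$$X=\frac{d'+d_s+2\alpha H}{1-\beta}.$$

**Lemma 4 (Pessimistic Value Lemma).** *Suppose the estimates are accurate on $\mathcal K$ and every $\mathcal P_{s,a}$ contains $P_{s,a}$. Then*

**(a)** $c(s,\mu(s))+\gamma P_{s,\mu(s)}J\le J(s)+3\alpha$ *for all $s$; and*

**(b)** $J\le X$ *on $\mathcal S$, and $J\le X-d'$ on $\mathcal K$.*

**Proof of (a):** On $\mathcal K$, accuracy puts $Q_J(s,a)$ within $2\alpha$ of $c(s,a)+\gamma P_{s,a}J$. Outside $\mathcal K$, it is at least this quantity. Now apply (2).

**Proof of (b):** Let $b=\max_{\mathcal K}J$, and pick rows $q_{s,a}\in\mathcal P_{s,a}$ that maximise $qJ$. Outside $\mathcal K$, (2) gives $J(s)\le c_{\max}+\gamma q_{s,a}J$ for every $a$. Iterate this along the policy that A2 provides for these rows, stopping on entry into $\mathcal K\supseteq\mathcal K_0$. It follows that $J\le d'+b$ everywhere.

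On $\mathcal K$, (2) gives $J(s)\le c(s,a)+2\alpha+\gamma P_{s,a}J$ for every $a$. Iterate this along the policy of A3 until time $n=\min(\tau_{\mathcal K},T)$:

$$J(s)\le d_s-\epsilon+2\alpha H+\mathbb E[\gamma^nJ(s_n)]\le d_s-\epsilon+2\alpha H+\beta(d'+b)+\gamma^TG.$$

Hence $b\le d_s+2\alpha H+\beta(d'+b)$, which rearranges to $d'+b\le X$. ∎

### 3.4 Drift Lemma

Let $\mathcal E\in\mathcal F_0$ be the event that the initial estimates are accurate and every $\mathcal P_{s,a}$ contains $P_{s,a}$.

**Lemma 5 (Drift Lemma).** *Almost surely on $\mathcal E$, for all $t$,*

$$C_t\le X+4\alpha H+GH\,\mathbb P(\mathcal B\mid\mathcal F_t).$$

**Proof:** Since $C_t\le G$, we may assume $X\le G$. Define

$$\Phi_t=\begin{cases}J(s_t)&\text{if }t\ge1\text{ and }a_{t-1}\text{ was played in an escape phase},\\X&\text{otherwise},\end{cases}$$

and $Z_t=c(s_t,a_t)+\gamma\Phi_{t+1}$. Then $Z_t\le G$ always. Note that $J$ does not change during an escape phase.

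Suppose the estimates in use at time $t$ are accurate. Given that the $p$-coin is tossed at time $t$, Lemma 4(a) bounds the conditional mean of $Z_t$ by

$$(1-p)(J(s_t)+3\alpha)+pG\le J(s_t)+4\alpha.$$

This coin is certain to be tossed if $a_{t-1}$ was an escape action or $s_t\notin\mathcal K$. In both cases $J(s_t)\le\Phi_t$, by the definition of $\Phi_t$ and Lemma 4(b).

In the remaining case $s_t\in\mathcal K$, $\Phi_t=X$, and the $\rho$-coin is tossed first. Lemma 4(b) and the identity $\rho d'=c_{\max}$ give

$$\mathbb E[Z_t\mid\mathcal F_t]\le\rho\,(X-d'+4\alpha)+(1-\rho)(c_{\max}+X)\le X+4\alpha.$$

If instead the estimates in use are inaccurate, then $\mathbb P(\mathcal B\mid\mathcal F_t)=1$. So in every case

$$\mathbb E[c(s_t,a_t)+\gamma\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t+4\alpha+G\,\mathbb P(\mathcal B\mid\mathcal F_t).\tag{3}$$

Apply (3) at time $t+k$, multiply by $\gamma^k$, condition on $\mathcal F_t$, and sum over $k\ge0$. The bounded $\Phi$ terms telescope, leaving $C_t\le\Phi_t+4\alpha H+GH\,\mathbb P(\mathcal B\mid\mathcal F_t)$. If the estimates at time $t$ are accurate, then $\Phi_t\le X$. If they are not, the lemma already follows from $C_t\le G$. ∎

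### 3.5 Proof of Theorem 1

**(a) Near-optimality in polynomial time.** Call a round *live* if it satisfies the hypothesis of Lemma 3. At most $SAm$ outcomes are ever recorded, so the expected number of live rounds is at most $4SAm/p$. Each round has conditional expected length at most $1/\rho+1/p\le2/p$. By Markov's inequality, with probability at least $1-\delta/4$ the live rounds contain at most

$$N=\frac{32SAm}{\delta p^2}=O\!\left(\frac{S^2A^2(\sigma^2+SG^2)G^3H^5}{\delta^2\epsilon^5}\right)\tag{4}$$

actions in total. Combine this with A1 and Lemma 1. With probability at least $1-\delta$, all estimates are accurate and $\mathcal K=\mathcal S$ within $N$ actions. The computation time is counted in Section 4.1.

On this event, Lemma 2 shows that the estimated value and cost of every stationary policy are within $2\alpha H\le\epsilon/4$ of the truth. Mix the true occupation measures of $\pi^*$ and $\pi^\circ$ with weights $3/4$ and $1/4$. By A5, this gives a stationary policy $\tilde\pi$ with

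$$C_{\tilde\pi}(\bar s)\le d-\epsilon/2,\qquad V_{\tilde\pi}(\bar s)\ge V_{\pi^*}(\bar s)-\epsilon/2.$$

Its estimated cost is at most $d-\epsilon/4$, so it is feasible in the final linear program. The output $\pi$ therefore satisfies $C_\pi(\bar s)\le d$ and $V_\pi(\bar s)\ge V_{\tilde\pi}(\bar s)-\epsilon/2\ge V_{\pi^*}(\bar s)-\epsilon$. ∎

**(b) Safety throughout learning.** The event $\mathcal E$ fails with probability at most $UA\delta_\psi+\delta/4$. By Doob's inequality and Lemma 1, the martingale $\mathbb P(\mathcal B\mid\mathcal F_t)$ ever exceeds $p$ with probability at most $\delta/2$. Outside these two failures, Lemma 5 and A4 give, for all $t$,

$$C_t\le X+5\alpha H\le\frac{d'+d_s+\epsilon}{1-\beta}\le d.\qquad∎$$

## 4 Explore, Escape, and Probe algorithm

### 4.1 Offline optimisation

The policies $\nu$ and $\mu$ are computed at most $S$ times. Each $\nu$ requires solving one discounted MDP. Each $\mu$ requires $O(H\ln(G/\alpha))$ sweeps of at most $SA$ linear maximisations. The output requires one linear program in $SA$ variables. With data given to finite precision, the total time is polynomial.

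We have not optimised (4). It grows like $\delta^{-2}$, as the theorem permits, whereas the explicit bound given for $E^4$ is polylogarithmic in $1/\delta$.

### 4.2 Relation to the assumptions of $E^4$

Lemma, definition, example and section numbers in this subsection refer to Bossens and Bishop (2022). They use a known-state budget $d''\le d$, and set $l=d''-2\epsilon$. We take for $d'$ the escape budget guaranteed by their Lemma 10,

$$d'=d-d''-2d_s+\epsilon=d-l-2d_s-\epsilon.$$

**A1.** Their algorithm also starts from a set of known states. These have errors of order $(\epsilon/(STG))^2$ (their Lemma 3), whereas we need only errors linear in $\epsilon$.

**A2.** Let $T'$ be the least integer with $\sum_{t<T'}\gamma^tc_{\max}\ge d'$. Their Sections 3.8 and 4.3.1 assume that any target state can be reached in expected time at most $T'-1$ under every model in the uncertainty set. Choose the target in $\mathcal K_0$. Since $n\mapsto\sum_{t<n}\gamma^t$ is increasing and concave, Jensen's inequality gives the bound in A2. Their offline solvers also maximise over the uncertainty sets.

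**A3.** This is their Definition 6, together with the hypothesis of their Lemma 10 that every known state is a safe return state.

**A5.** Their Section 3.8 assumes that the optimal $T$-step values at budgets $l-\epsilon$ and $d$ differ by at most $\epsilon$. Truncation at $T$ changes values and costs by at most $\epsilon$. The optimiser at the smaller budget therefore has cost at most $l\le d-2\epsilon$ and value at least $V_{\pi^*}(\bar s)-2\epsilon$.

**A4.** The lower bound on $d'$ is requirement (d) of their Lemma 10. The upper bound holds because $T'$ is finite, as their Lemmas 8 and 9 require. The last inequality in A4 is equivalent to

$$\beta\le(d_s+l)/d.\tag{5}$$

Condition (5) is the one that they do not state. They take $\beta=\delta/4$ and count this failure once, although safe return is invoked in every cycle. Since $d_s,l\ge\epsilon$, their choice satisfies (5) whenever $\delta\le8\epsilon/d$, and in their Example 1 it does so for every $\delta$. For their theorem to apply to a given CMDP at every confidence level, safe return must be available at every confidence level, and then (5) is no restriction.

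When (5) fails, part (a) of our theorem is unaffected and the proof of part (b) gives $C_t\le d/(1-\beta)$. Appendix A shows that the bound $d$ can then be unattainable by any algorithm. That example concerns safety throughout the lifetime, which is the stated aim of $E^4$. The weaker guarantee for each fixed $t$ separately follows from part (b) under (5), and we do not claim it when (5) fails.

## 5 Conclusion

The guarantee stated for $E^4$ can be obtained with two unconstrained planners and two coins. An exploring agent keeps a reserve of $d'$ for escape. Stopping inside the known states releases that reserve, so stopping with probability $c_{\max}/d'$ pays for each step. The diameter requirement makes this probability small enough that exploration succeeds at least a quarter of the time. A natural next question is how far the exponents in (4) can be reduced while the constraint still holds at all times.

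## References

Altman, E. (1999). *Constrained Markov Decision Processes.* Chapman & Hall/CRC.

Bossens, D. M., & Bishop, N. (2022). Explicit Explore, Exploit, or Escape ($E^4$): near-optimal safety-constrained reinforcement learning in polynomial time. *Machine Learning.* doi:10.1007/s10994-022-06201-z. arXiv:2111.07395.

Chow, Y., Nachum, O., Duenez-Guzman, E., & Ghavamzadeh, M. (2018). A Lyapunov-based approach to safe reinforcement learning. *NeurIPS.*

Gan, J., & Mandal, D. (2026). Subprocess-constrained Markov decision processes. arXiv:2611.21471.

Huang, R., Yang, J., & Liang, Y. (2023). Safe exploration incurs nearly no additional sample complexity for reward-free RL. *ICLR.* arXiv:2206.14057.

Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research, 30*(2), 257–280.

Kearns, M., & Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning, 49*, 209–232.

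Li, D., Huang, R., Shen, C., & Yang, J. (2023). Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. *ICML.* arXiv:2306.06265.

Liu, T., Zhou, R., Kalathil, D., Kumar, P. R., & Tian, C. (2021). Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS.* arXiv:2106.02684.

Moldovan, T. M., & Abbeel, P. (2012). Safe exploration in Markov decision processes. *ICML.* arXiv:1205.4810.

Nilim, A., & El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research, 53*(5), 780–798.

Prajapat, M., Köhler, J., Zeilinger, M. N., & Krause, A. (2025). Safe and near-optimal control with online dynamics learning. arXiv:2509.16650.

Tarbouriech, J., Pirotta, M., Valko, M., & Lazaric, A. (2021). A provably efficient sample collection strategy for reinforcement learning. *NeurIPS.* arXiv:2007.06437.

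Wagener, N., Boots, B., & Cheng, C.-A. (2021). Safe reinforcement learning using advantage-based intervention. *ICML.* arXiv:2106.09110.

Wendl, M., As, Y., Prajapat, M., Pollak, A., Coros, S., & Krause, A. (2026). Safe exploration via policy priors. arXiv:2601.19612.

## Appendix A: Unreliable safe return

This appendix is not used in the proof of Theorem 1.

**Proposition 1.** *Let $\beta,\eta\in(0,1)$. There is a finite family of two-state CMDPs, with common prior information and $\delta_\psi=0$, that satisfies every hypothesis in Section 4.2 except (5). On some member of the family, any given algorithm has $\sup_tC_t>d$ with probability at least $1-\eta$.*

**Proof:** For a large integer $D$, set

$$\epsilon=c_{\max}=r_{\max}=d_s=l=1,\qquad d'=D+1,\qquad d=D+5.$$

Take $\gamma=1-D^{-2}$, so that $G=D^2$, and put $T=\lceil D^2\ln D^2\rceil$ and $q=\beta/T$. All rewards are zero and the transitions are given to the agent. There are two states.

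- At the known starting state $k$, all costs are zero. Action $0$ moves to $u$, and every other action moves to $u$ with probability $q$.
- At the unknown state $u$, action $0$ moves to $k$ with probability $1/D$, and every other action stays at $u$. In the CMDP $M_i$, for $1\le i<A$, action $i$ is free at $u$ and all other actions cost $1$.

The diameter is $D\le T'-1$. Always playing $i$ costs nothing, and leaves $k$ within $T$ steps with probability at most $\beta$. So the hypotheses hold in every $M_i$.

Let $M_0$ be the same CMDP with no free action at $u$. Its minimal costs $x$ from $u$ and $y$ from $k$ satisfy $y<x$, and hence

$$y=\gamma\big(qx+(1-q)y\big),\qquad x=1+\gamma x-\gamma(x-y)/D.$$

With $\kappa=\gamma qD^2\le1$, these give $1/x=D^{-2}+\gamma/((1+\kappa)D)$, so $x\ge D+\kappa D-4$. Since $\kappa\sim\beta/(2\ln D)$, we can fix $D$ with $x\ge d+3$.

Fix an algorithm, and let $\theta$ be its first arrival time at $u$. This time is almost surely finite, and the history up to it has the same law in every $M_i$. Let $h_i$ be the probability in $M_0$, given $\mathcal F_\theta$, that action $i$ is played at $u$ during the next $T$ steps. Since $\sum_ih_i\le T$, some $i\ge1$ has $\mathbb Eh_i\le T/(A-1)$.

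The runs in $M_i$ and $M_0$ can be coupled to agree until $i$ is played at $u$. Therefore, in $M_i$,

$$C_\theta\ge x-\gamma^TG-Gh_i\ge d+2-Gh_i.$$

By Markov's inequality, $\mathbb P(C_\theta\le d)\le GT/(2(A-1))$, which is at most $\eta$ for large $A$. ∎
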